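# How Many Data Association Hypotheses Does a POMDP Planner Need? Tight Budgets for Static Indistinguishable Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis pruning can be certified for all bounded rewards and all policies at once. We determine how many hypotheses such a guarantee requires in a basic model. An agent with known position observes $L$ static, indistinguishable landmarks in $\mathbb R^d$ at each of $T$ steps, with Gaussian noise and a Gaussian prior of bounded mean and covariance. We fix $d$, $L$ and the accuracy.

For every such prior, the optimal budget is given by an explicit ratio of determinants. The formula is tight up to a power of $\log T$ for pruning with reweighting. A second version is tight up to a constant for merging into arbitrary Gaussians. Over all these priors, the worst pruning budget is $T^{\kappa}$ up to logarithms, and we compute $\kappa$ exactly for every $d$ and $L$. Merging at least halves the exponent, and as $L\to\infty$ it does no better than that to leading order.

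## I. INTRODUCTION

A robot facing several identical poles cannot tell which measurement came from which pole. A planner that respects this ambiguity keeps one conditional belief per association sequence, and soon has too many. Barenboim, Lev-Yehudi and Indelman [1] bound the loss from pruning by the weight of the discarded hypotheses, for every policy and every bounded state-dependent reward. They do not bound the number of hypotheses that must survive, and they leave merging with guarantees to future work.

We study both questions for a sensor modeled on their first experiment, which reports every landmark at every step without labels. We allow any number of landmarks in any dimension, and take the agent's position to be known.

Two landmarks at $\pm x$ illustrate the difficulty. After $T$ observations, the data determine $xx^\top$ to precision about $T^{-1/2}$. If $|x|\approx T^{-1/4}$, then $x$ is still uncertain at scale $T^{-1/4}$. Yet each single hypothesis claims to know $x$ to precision $T^{-1/2}$. A planner with far fewer than $T^{d/4}$ hypotheses is therefore overconfident, however it chooses and weights them. With more landmarks, worse degeneracies appear.

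For this model, with Gaussian priors of bounded mean and covariance, our contributions are as follows.

(a) For every prior, we prove a lower bound on the pruning budget and match it, up to logarithms, by an online rule that reweights the survivors.

(b) We find the exact worst-case exponent $\kappa(d,L)$ and show that an isotropic prior, whose width depends on $T$, attains it. With fewer than a small constant times $T^\kappa$ hypotheses, a planner can suffer a loss linear in $T$.

(c) We determine the merging budget of every prior up to a constant. Its worst-case exponent is at most $\kappa/2$, and is $(1/2-o(1))\kappa$ as $L\to\infty$ with $d$ fixed.

## II. RELATED WORK

Planning with association hypotheses is studied in [1]–[4]. Sampling guarantees for general POMDP planners appear in [5], [6]. These works bound or control the error of particular schemes, whereas we ask for the least budget of any scheme. Exponential bounds for lists that must contain the true association appear, in a different model, in [7]. An accurate belief need not contain the true association, so such bounds do not settle our question.

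The closest tight result on mixture size is due to Ma, Wu and Yang [8]. It concerns one-shot approximation of univariate Gaussian location mixtures, in the worst case over a class of mixing laws. Our algorithm borrows local moment matching from [8], [9], and its repeated use from [10]. The new task is to find how large a region a data association posterior occupies.

Our sensor is an instance of orbit recovery, where invariant polynomials govern estimation [11]. For a fixed generic signal in high noise, [12], [13] express the Fisher spectrum through the ranks of those polynomials. Yamazaki [14] shows that a ratio of complete-data and observed-data Fisher determinants governs label estimation in a fixed regular model, and treats redundant models through free energies. Our formula is a non-asymptotic relative of that ratio. It must hold uniformly as the prior degenerates, because that is where the worst case lies.

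Our covering lemma is in the spirit of Yomdin's entropy bounds [15]. The reduction to isotropic priors uses the convexity idea of Kempf and Ness [16].

## III. PRELIMINARIES

Fix $d\ge1$, $L\ge2$, $B\ge1$ and $0<\epsilon<1/2$. Put $n=dL$ and let $T\ge3$. The positive constants $c,C$ depend only on $d,L,B,\epsilon$ and may change between lines. A subscript marks further dependence, and $\asymp$ means equality up to such constants.

### A. Ambiguous Observations of a Static Map

The hidden state is $\theta=(\theta_1,\dots,\theta_L)\in\mathbb R^n$. A prior $\mathcal N(m,\Sigma)$ is *admissible* if $|m|\le B$ and $0\prec\Sigma\preceq B^2I$. We write $\theta=m+Au$, with $A=\Sigma^{1/2}$ and $u$ standard Gaussian. After subtracting its own position, the agent observes
$$z_t=\beta_t\theta+w_t .$$
Here $\beta_t$ is a uniform permutation of the $L$ blocks, $w_t\sim\mathcal N(0,I)$, and all these variables are independent. Let $P_\theta$ be the law of one observation and let $H_t=z_{1:t}$.

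The belief $b_t$ is a mixture over hypotheses $\beta_{1:t}$. Each conditional belief is Gaussian, with covariance
$$\Sigma_t=(\Sigma^{-1}+tI)^{-1}\preceq I/t .$$
A policy chooses an action $\pi_t(H_t)$, and $\rho(b,a)=\mathbb E_{\theta\sim b}\,r_t(\theta,a)$.

### B. Hypothesis Budgets

A *simplification* assigns a belief $\bar b_t$ to each history. It also specifies the measure on histories that the planner uses for its expectation $\bar{\mathbb E}$. This measure may have mass below one, as in [1]. The simplification is *accurate* if
$$\big|\mathbb E[\rho(b_t,\pi_t)]-\bar{\mathbb E}[\rho(\bar b_t,\pi_t)]\big|\le\epsilon \tag{1}$$
for all $1\le t\le T$, all action spaces, all rewards in $[0,1]$ and all policies. This is the form of guarantee in [1, Theorem 1]. It implies $|V^\pi-\bar V^\pi|\le\epsilon T$ for the cumulative reward.

The *pruning budget* $K_{\rm pr}(T)$ is the least $K$ for which some accurate simplification uses at most $K$ conditional beliefs, with arbitrary weights, at every history. The *merging budget* $K_{\rm me}(T)$ allows $K$ arbitrary Gaussians instead. Neither definition restricts computation or the recovery of discarded hypotheses.

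### C. Power Sums

For multi-indices $\alpha\in\mathbb N^d$ with $1\le|\alpha|\le L$, let $p_\alpha(\theta)=\sum_i\theta_i^\alpha$. Let $p$ be the vector of these sums and $J=Dp(\theta)$ its Jacobian. With $\mathrm{He}_\alpha$ the Hermite polynomials, define $\hat p_{t,\alpha}=t^{-1}\sum_{\tau\le t}\sum_i\mathrm{He}_\alpha(z_{\tau,i})$. Given $\theta$, this is an average of independent unbiased estimates, so
$$\mathbb E|\hat p_t-p(\theta)|^2\le C/t. \tag{2}$$

For real $t\ge1$ and a resolution $\delta>0$, define
$$D_t(\lambda)=\Big(\mathbb E\det\big(I+A(\lambda I+tJ^\top J)A\big)\Big)^{1/2},\qquad \Lambda_t(\delta)=\frac{D_t(\delta^{-2})}{D_t(0)}, \tag{3}$$
where the expectation is over the prior. Two resolutions will matter:
$$\Lambda^{\rm pr}_t=\Lambda_t(t^{-1/2}),\qquad \Lambda^{\rm me}_t=\Lambda_t(t^{-1/4}).$$

## IV. PLANNING WITH REWEIGHTED HYPOTHESES

The ratio (3) counts the cubes of side $\delta$ needed to cover a typical posterior.

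**Proposition 1.** *Let the prior be admissible, $t\ge1$ an integer, $\delta>0$ and $0<\eta\le1/2$.*

*(a) There is a region $F(H_t)$ with $\mathbb P(\theta\notin F(H_t))\le\eta$. It is the intersection of a fixed ellipsoid $\{|u|\le C\eta^{-1/2}\}$ with a union of at most $C\eta^{-C}\Lambda_t(\delta)$ grid cubes of side $\delta$.*

*(b) Any union of $K$ balls of radius $\delta$, chosen as a function of $H_t$, contains $\theta$ with probability at most $\eta+C_\eta\sqrt{K/\Lambda_t(\delta)}$.*

For each power of two $\tau\le T$, let $F_\tau$ be the region of part (a) at time $\tau$, with $\delta=\tau^{-1/2}$ and $\eta=\epsilon/(2+2\log_2T)$.

**Algorithm 1** (belief update at time $t$).

1. Expand each surviving hypothesis into its $L!$ children and update the weights by Bayes' rule.
2. Let $\tau$ be the largest power of two not exceeding $t$. Work in the coordinates $\Sigma_t^{-1/2}\theta$.
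3. Among the children whose means are farther than $C\sqrt{\log T}$ from $F_\tau$, keep one and give it their total weight.
4. Group the other children by the unit grid cube containing their mean. In each group, keep at most $\binom{q+n}{n}$ children, where $q=\lceil C\log T\rceil$. Reweight them to preserve the total weight and all moments of the means up to degree $q$.

Carathéodory's theorem supplies the nonnegative weights in step 4. The planner simulates $z_t$ from the predictive law of $\bar b_{t-1}$.

## V. MATHEMATICAL ANALYSIS

All proofs are given in the Appendix.

### A. The Budget of a Given Prior

**Theorem 1.** *For every admissible prior,*
$$c\max_{t\le T}\Lambda_t^{\rm pr}\ \le\ K_{\rm pr}(T)\ \le\ C(\log T)^C\max_{t\le T}\Lambda_t^{\rm pr},\qquad K_{\rm me}(T)\asymp\max_{t\le T}\Lambda_t^{\rm me}.$$
*Algorithm 1 attains the upper bound on $K_{\rm pr}$.*

The resolution $t^{-1/2}$ bounds the width of a hypothesis. The resolution $t^{-1/4}$ comes from curvature: the data confine $|\theta|^2$ to an interval of length about $t^{-1/2}$, and a wider Gaussian does not fit inside that shell. The merging upper bound uses the exact posterior and is not a recursive algorithm.

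**Corollary 1.1.** *For each fixed admissible prior, $K_{\rm pr}(T)\le C_{m,\Sigma}(\log T)^C$.*

### B. The Worst Prior

Put $N_j=\binom{j+d}{d}-1$ and $L_j=\binom{j+d}{d+1}$. Let $k$ be the least integer with $L\le L_k$, so that $2\le k\le L$. Define
$$\gamma=N_{k-1}+\frac{d(L-L_{k-1})}{k},\qquad \kappa=\frac{dL-\gamma}{2}. \tag{4}$$

**Theorem 2.** *For every admissible prior and real $t\ge1$, we have $\Lambda^{\rm pr}_t\le Ct^\kappa$. The prior $\mathcal N(0,t^{-1/k}I)$ has $\Lambda^{\rm pr}_t\ge ct^\kappa$. Hence, over admissible priors,*
$$cT^\kappa\le\sup K_{\rm pr}(T)\le CT^\kappa(\log T)^C .$$

A smaller budget leads to wrong decisions as well as wrong value estimates.

**Corollary 2.1.** *Let the prior be $\mathcal N(0,T^{-1/k}I)$ and let $1\le K\le cT^\kappa$. There is a task with rewards in $[0,1]$ in which every agent that acts optimally for beliefs made of at most $K$ hypotheses loses at least $T/5$ in value. This holds even if the hypotheses and weights are chosen with knowledge of the task.*

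### C. The Gain from Merging

**Theorem 3.** *Let $\kappa'=\max_{j\ge2}\frac{j-2}{4j}(dL-N_{j-1})$. Over admissible priors,*
$$cT^{\kappa'}\le\sup K_{\rm me}(T)\le CT^{\kappa/2}.$$
*For fixed $d$, both $\kappa'$ and $\kappa/2$ equal $dL/4-O(L^{d/(d+1)})$.*

## VI. EXAMPLES

For $L\le d+2$, formula (4) gives $\kappa=d(L-1)/4$. In the plane the exponents are:

| Landmarks $L$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Pruning, exact ($\kappa$) | 1/2 | 1 | 3/2 | 13/6 | 11/2 |
| Merging, upper bound ($\kappa/2$) | 1/4 | 1/2 | 3/4 | 13/12 | 11/4 |
| Merging, lower bound ($\kappa'$) | 0 | 1/12 | 1/4 | 5/12 | 11/8 |

Thus two planar landmarks need about $\sqrt T$ of their $2^T$ hypotheses in the worst case.

For comparison, a routine list-size argument shows that discarding little weight is exponentially costly. With rewards in $[0,1]$ and allowed value loss at most $T/4$, the adaptive rule of [1] discards at most a fraction $1/(2T)$ of the weight per step. It therefore keeps the true sequence with probability at least $1/2$. Choose $R$ with $\mathbb P(|\theta|>R)\le1/4$, and let $\varphi$ be the standard Gaussian density. Then
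$$q_0=\sup_{|\theta|\le R}\frac1{L!}\int\max_\beta\varphi(z-\beta\theta)\,dz<1 .$$
A list of $K$ sequences contains the true one with probability at most $1/4+Kq_0^T$, so that rule needs $K\ge q_0^{-T}/4$.

## VII. CONCLUSIONS

For static indistinguishable landmarks seen from a known position, the cost of a guarantee over all rewards is a covering number of the posterior. Pruning covers at resolution $t^{-1/2}$ and merging at resolution $t^{-1/4}$.

The worst-case merging exponent for a given $L$ is only bracketed here. Our lower bounds use search tasks with large action sets, so a particular task with few actions may need fewer hypotheses. Clutter, moving landmarks and the dependence of the constants on $L$ are not treated.

## APPENDIX: PROOFS

### A. Two Lemmas

We use three facts about polynomials $h,h'$ of bounded degree in a bounded number of standard Gaussian variables. Write $\|h\|$ for the Gaussian $L^2$ norm.

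- **(P1)** For $R\ge1$, $\sup_{|u|\le R}(|h|+|\nabla h|)\le CR^C\|h\|$.
- **(P2)** If $h,h'\ge0$, then $\mathbb E[hh']\asymp\mathbb E[h]\,\mathbb E[h']$.
- **(P3)** If $h\ne0$, then $\mathbb P(|h|\le a\|h\|)\le Ca^{c}$ for all $a>0$.

Fact (P1) is equivalence of norms in finite dimension. Fact (P2) holds because $\mathbb E|hh'|$ is continuous and positive on the compact product of two $L^1$ unit spheres. Fact (P3) is the Carbery–Wright inequality [17].

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R^M$, with $M\le C$, be a polynomial map of degree at most $L$ whose first $n$ components are $u$. Put $N(f)=(\mathbb E\det Df^\top Df)^{1/2}$. For $0<\eta\le1/2$ there is a set $U\subset\{|u|\le\sqrt{2n/\eta}\}$ of probability at least $1-\eta$ such that:*

*(a) $f(U)$ meets at most $C\eta^{-C}N(f)$ unit grid cubes;*

*(b) every unit grid cube $Q$ has $\mathbb P(u\in U,\ f(u)\in Q)\le C\eta^{-C}/N(f)$.*

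*Proof.* Choose $n$ components of $f$ whose Jacobian determinant $\Delta$ has the largest norm, and call the resulting map $h$. By Cauchy–Binet, $\|\Delta\|\asymp N(f)$. Set $R=\sqrt{2n/\eta}$ and
$$U=\{|u|\le R,\ |\Delta|\ge a\|\Delta\|\},\qquad a=c\eta^C .$$
Markov's inequality and (P3) give the probability bound.

By Bézout's theorem, each point has at most $L^n$ preimages under $h$ at which $\Delta\ne0$. Changing variables gives $a\|\Delta\|\operatorname{vol}(U\cap f^{-1}Q)\le L^n$, which proves (b).

For (a), let $U'=\{|u|<R+1,\ |\Delta|>a\|\Delta\|/2\}$. By (P1) and Cramer's rule, some $\Gamma=C\eta^{-C}\ge2$ has the following properties:

- $|\Delta|\le\Gamma\|\Delta\|$ on $\{|u|\le R+1\}$;
- $U'$ contains the closed $\Gamma^{-1}$-neighborhood of $U$;
- the operator norm of $Df\,(Dh)^{-1}$ is at most $\Gamma$ on $U'$.

Given $u_0\in U$ and $|v|\le\Gamma^{-2}$, solve $\dot u=Dh(u)^{-1}v$ starting at $u_0$. Inside $U'$, the point $f(u)$ moves with speed at most $\Gamma^{-1}$, and hence so does $u$. The solution therefore stays in $U'$ until time 1, when $h(u)=h(u_0)+v$.

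Consequently, the image under $h$ of $W(u_0)=\{u:|f(u)-f(u_0)|\le1\}$ contains a ball of radius $\Gamma^{-2}$. Since $W(u_0)\subset\{|u|\le R+1\}$, its volume is at least $c\Gamma^{-2n-1}/\|\Delta\|$. Points of a 3-separated subset of $f(U)$ have disjoint sets $W$. Such a subset has at most $C\eta^{-C}\|\Delta\|$ points, and a maximal one gives (a). ∎

**Lemma 2.** *If $|\theta|,|\theta'|\le R$, then*
$$1+\chi^2(P_\theta^{\otimes t}\,\|\,P_{\theta'}^{\otimes t})\le\exp\big(C_R\,t\,|p(\theta)-p(\theta')|^2\big).$$

*Proof.* Put $\sigma=|p(\theta)-p(\theta')|$. The density of $P_\theta$ relative to $\mathcal N(0,I)$ at $y=(y_1,\dots,y_L)$ is
$$\psi_\theta(y)=\frac{e^{-|\theta|^2/2}}{L!}\sum_\beta\prod_i e^{\langle\theta_{\beta(i)},y_i\rangle}.$$
By inclusion–exclusion over coincidences of indices, the sum is a fixed polynomial in the quantities $S_\theta(\zeta)=\sum_l e^{\langle\theta_l,\zeta\rangle}$. Here $\zeta$ ranges over subset sums of the $y_i$.

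For $\zeta\ne0$, let $h_\theta(x)=\prod_l(x-\langle\theta_l,\zeta/|\zeta|\rangle)$. The first $L$ power sums of its roots are bounded linear functions of $p(\theta)$. By Newton's identities, the coefficients of $h_\theta$ and $h_{\theta'}$ differ by at most $C_R\sigma$. Moreover,
$$S_\theta(\zeta)=\frac1{2\pi i}\oint_{|x|=R+1}e^{|\zeta|x}\,\frac{\partial_xh_\theta(x)}{h_\theta(x)}\,dx,$$
and $|h_\theta|,|h_{\theta'}|\ge1$ on the contour. Thus $|S_\theta(\zeta)-S_{\theta'}(\zeta)|\le C_R\sigma e^{C_R|\zeta|}$.

Since $|\theta|^2$ is linear in $p(\theta)$, we get $|\psi_\theta-\psi_{\theta'}|\le C_R\sigma e^{C_R|y|}$. Also $\psi_{\theta'}\ge e^{-C_R(1+|y|)}$. Integration gives $\chi^2(P_\theta\|P_{\theta'})\le C_R\sigma^2$, and $1+\chi^2$ is multiplicative over independent samples. ∎

### B. Proof of Proposition 1

Define
$$f(u)=(u,\sqrt t\,p(\theta)),\qquad g(u)=(f(u),\theta/\delta). \tag{5}$$
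Then $N(g)/N(f)=\Lambda_t(\delta)$. Apply Lemma 1 to both maps with parameter $\eta/4$, and let $U$ be the intersection of the two sets. For each unit grid cube $Q$, call $U_Q=U\cap f^{-1}(Q)$ a cell.

(a) Let $k_Q$ be the number of grid cubes of side $\delta$ met by $m+AU_Q$. Lemma 1(a) for $g$ gives $\sum_Qk_Q\le C\eta^{-C}N(g)$. By Lemma 1(b) for $f$, the cells with $k_Q>k_*$ have total probability at most $C\eta^{-C}\Lambda_t(\delta)/k_*$. Choose $k_*$ to make this $\eta/4$.

By (2), with probability at least $1-\eta/4$, the vector $\sqrt t\,p(\theta)$ lies in the ball $\mathcal B$ of radius $C\eta^{-1/2}$ around $\sqrt t\,\hat p_t$. At most $C\eta^{-C}$ cubes $Q$ meet $\{|u|\le\sqrt{8n/\eta}\}\times\mathcal B$. For those with $k_Q\le k_*$, take all the corresponding cubes of side $\delta$, and intersect their union with $\{|u|\le\sqrt{8n/\eta}\}$. This is the required region.

(b) Let $F(H_t)$ be the union of balls. Fix a point $\theta_Q$ in each nonempty cell. For a fixed history, Lemma 1(b) for $g$ bounds the prior mass of $\{u\in U_Q,\ \theta\in F\}$ by $C_\eta K/N(g)$.

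For $\theta$ in the cell, Lemma 2 bounds the second moment of $dP_\theta^{\otimes t}/dP_{\theta_Q}^{\otimes t}$ by $C_\eta$. Cauchy–Schwarz under the product of the prior and $P_{\theta_Q}^{\otimes t}$ gives
$$\mathbb P\big(u\in U_Q,\ \theta\in F(H_t)\big)\le C_\eta\sqrt{\mathbb P(U_Q)\,K/N(g)} .$$
There are at most $C_\eta N(f)$ nonempty cells, so $\sum_Q\sqrt{\mathbb P(U_Q)}\le C_\eta\sqrt{N(f)}$. Summing and adding $\mathbb P(u\notin U)$ proves (b). ∎

### C. Proof of Theorem 1 and Corollary 1.1

Both lower bounds use a search task. An action names a region, and the reward is 1 if the region contains $\theta$. Fix $t\le T$ and $\eta=(1-2\epsilon)/8$, and consider an accurate simplification with budget $K$.

*Pruning, lower bound.* Applying (1) to the constant reward shows that the planner's measure has mass at least $1-\epsilon$. Search the balls of radius $\sqrt{n/(\eta t)}$ around the $K$ means. Since $\Sigma_t\preceq I/t$, each $\bar b_t$ gives this region mass at least $1-\eta$. The simplified expected reward is thus at least $1-\epsilon-\eta$.

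Each ball is covered by $C$ balls of radius $t^{-1/2}$. By Proposition 1(b), the true expected reward is at most $\eta+C\sqrt{K/\Lambda_t^{\rm pr}}$. Now (1) forces $K\ge c\Lambda^{\rm pr}_t$.

*Merging, lower bound.* By (2), there is an estimate $\hat s(H_t)$ such that the shell $\{\,||\theta|^2-\hat s|\le Ct^{-1/2}\}$ contains $\theta$ with probability at least $1-\eta$.

If a Gaussian vector $X$ has largest covariance eigenvalue $v$, then $\operatorname{Var}|X|^2\ge2v^2$. By (P3), it gives the shell mass at most $\eta$ unless $v\le C't^{-1/2}$, for a suitable constant $C'$. Call components with $v\le C't^{-1/2}$ narrow, and let $a$ be the $\bar{\mathbb E}$-expectation of their total weight. Searching the shell gives
$$(1-\eta)-(a+\eta)\le\epsilon .$$
Searching balls of radius $Ct^{-1/4}$ around the means gives, by Proposition 1(b),
$$(a-\eta)-\Big(\eta+C\sqrt{K/\Lambda^{\rm me}_t}\Big)\le\epsilon .$$
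Adding the two inequalities yields $K\ge c\Lambda_t^{\rm me}$.

For the upper bounds, let $\mathsf P_t$ and $\bar{\mathsf P}_t$ be the true and simplified joint laws of $(H_t,\theta)$. Both will be probability measures, so it suffices to bound their total variation distance by $\epsilon$.

*Pruning, upper bound.* If $\theta,\theta'\in F_\tau$ lie in one cube of side $\tau^{-1/2}$, then, since $t<2\tau$,
$$|\Sigma_t^{-1/2}(\theta-\theta')|^2=|u-u'|^2+t|\theta-\theta'|^2\le C\log T .$$
Step 4 of Algorithm 1 therefore forms at most $C(\log T)^C\Lambda_\tau^{\rm pr}$ groups, each with at most $C(\log T)^n$ survivors. This proves the size bound.

Put $\eta_1=\epsilon/(4T)$. The degree-$j$ Hermite component of $y\mapsto e^{\langle x,y\rangle-|x|^2/2}$ is homogeneous of degree $j$ in $x$ and has squared norm $|x|^{2j}/j!$. Center the coordinates in a group's cube, so that its means satisfy $|x|^2\le n$. Moment matching cancels the components with $j\le q$. It thus changes the group's normalized density, in $L^1$, by at most $2(\sum_{j>q}n^j/j!)^{1/2}\le\eta_1$.

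Each Gaussian treated in step 3 gives $F_\tau$ mass at most $\eta_1$. Hence steps 3 and 4 together change the belief on $F_\tau$ by at most $2\eta_1$ in $L^1$.

Let $E_t$ be the event that $\theta\in F_\tau$ for all powers of two $\tau\le t$. Then $\mathsf P_t(E_t^c)\le\epsilon/2$. Put $e_t=\|\mathbf 1_{E_t}(\mathsf P_t-\bar{\mathsf P}_t)\|_1$, so that $e_0=0$. Drawing $z_t$ and applying Bayes' rule extends both joint laws by the same kernel $P_\theta(dz_t)$. Since $E_t\subset E_{t-1}$, we obtain $e_t\le e_{t-1}+2\eta_1$. Therefore
$$\mathrm{TV}(\mathsf P_t,\bar{\mathsf P}_t)=\|(\mathsf P_t-\bar{\mathsf P}_t)_+\|_1\le\mathsf P_t(E_t^c)+e_t\le\epsilon .$$

*Merging, upper bound.* Let the planner use the true law of histories. Fix $t$, and take $F$ from Proposition 1(a) with $\delta=t^{-1/4}$ and $\eta=\epsilon/4$. Refine the grid to side $\xi\delta$, where $1/\xi$ is a large constant integer.

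In each small cube meeting the ellipsoid, let $\tilde f$ be the affine Taylor approximation at its center to the map $f$ of (5). On that cube, $|f-\tilde f|\le C\sqrt t(\xi\delta)^2=C\xi^2$. Cut the cube by the preimages under $\tilde f$ of a grid of side $\xi$, and intersect with the ellipsoid. The resulting pieces are convex, and $f$ varies by at most $C\xi$ on each. We ignore pieces of volume zero.

On a piece, the prior density varies by a factor at most $e^{C\xi}$. By Lemma 2, the laws $P_\theta^{\otimes t}$ differ by at most $C\xi$ in total variation. Redrawing $\theta$ uniformly in its piece therefore changes $\mathsf P_t$ by at most $C\xi$. Fix $\xi$ to make this at most $\eta$.

Call a piece active if it contains a point of $F(H_t)$ at which $\sqrt t\,|p-\hat p_t|\le C$. By (2), $\theta$ lies in an active piece with probability at least $1-2\eta$. On active pieces $\tilde f$ ranges over a set of bounded diameter, so each small cube contains boundedly many of them. In total there are at most $C\Lambda_t^{\rm me}$.

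The uniform law on any convex body is within $\eta$ of a mixture of $C$ Gaussians. Indeed, by John's theorem an affine map places the body between the centered balls of radii 1 and $n$. The uniform densities of such bodies form a compact subset of $L^1$, and finite Gaussian mixtures are dense among densities.

Define $\bar b_t$ by giving each active piece such a mixture, weighted by its posterior probability. Put the remaining weight on one fixed Gaussian. The total error is at most $4\eta=\epsilon$. ∎

*Corollary 1.1.* We have $D_t(t)^2\le Ct^n$ and $D_t(0)^2\ge t^n\det\Sigma\cdot\mathbb E\det J^\top J$. The last expectation is positive, because the power sums of single coordinates have a block Vandermonde Jacobian. Hence $\Lambda_t^{\rm pr}$ is bounded in $t$. ∎

### D. Proof of Theorem 2 and Corollary 2.1

There are $N_j$ indices with $1\le|\alpha|\le j$, and their degrees sum to $dL_j$. For a set $S$ of indices, put
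$$\Omega_S=\bigwedge_{\alpha\in S}dp_\alpha,\qquad \nu_S=\sum_{\alpha\in S}|\alpha| .$$
Let $\omega_S$ be the pullback of this differential form under $u\mapsto m+Au$. Expanding in principal minors gives
$$D_t(0)^2=\mathbb E\det(I+tJ\Sigma J^\top)=\sum_St^{|S|}\,\mathbb E|\omega_S(u)|^2 . \tag{6}$$

*Lower bound.* Take $m=0$ and $\Sigma=t^{-1/k}I$. By homogeneity, the term of $S$ in (6) is a constant times $\prod_{\alpha\in S}t^{1-|\alpha|/k}$. Hence $D_t(0)^2\le Ct^{N_{k-1}-dL_{k-1}/k}$. Also $D_t(t)^2\ge t^{n-n/k}$. The ratio is at least $ct^{n-\gamma}=ct^{2\kappa}$.

*Upper bound.* The main step is to show that, for every $m$ and every $\Sigma\succ0$,
$$D_t(0)^2\ge c\,t^\gamma\det\Sigma . \tag{7}$$

*Step 1: remove the mean.* The coefficients of $\Omega_S$ are homogeneous of degree $\nu_S-|S|$. The part of $\omega_S$ of that degree is therefore the pullback of $\Omega_S$ by $A$ alone. Regard $\Omega_S$ as a tensor of order $\nu_S$, on which this pullback acts as $A^{\otimes\nu_S}$. Equivalence of norms gives $\mathbb E|\omega_S|^2\ge c|A^{\otimes\nu_S}\Omega_S|^2$. It now suffices to prove $\Phi\ge ct^\gamma$, where
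$$\Phi(\Sigma)=\frac1{\det\Sigma}\sum_St^{|S|}\big\langle\Sigma^{\otimes\nu_S}\Omega_S,\Omega_S\big\rangle .$$

*Step 2: symmetrize the covariance.* With their affine-invariant metric, the positive definite matrices form a complete CAT(0) space. In such a space, a nonempty closed convex set has a unique point nearest to any given point [18, II.2.4 and II.10]. The geodesics are $x\mapsto Ge^{xX}G^\top$, with $G$ invertible and $X$ diagonal. Along a geodesic, $\Phi$ is a nonnegative combination of exponentials in $x$, so it is convex.

Consider the finite orthogonal group generated by permutations of the landmarks and signed permutations of the $d$ axes. It permutes the $p_\alpha$ up to sign, so $\Phi$ is invariant under conjugation by this group. The point of $\{\Phi\le\Phi(\Sigma)\}$ nearest to $I$ is then invariant too.

A matrix commuting with the group has the form $a\Pi+b(I-\Pi)$, where $\Pi$ projects onto the configurations with $\theta_1=\dots=\theta_L$. We may therefore assume that $\Sigma$ has this form, with $a,b>0$.

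*Step 3: find two nonzero forms.* Let $\mathrm{rk}_j(l)$ be the generic Jacobian rank of the power sums of degree at most $j$, for $l$ landmarks. A dependence among the rows is a nonconstant polynomial of degree at most $j$ whose gradient vanishes at every landmark. No nonzero polynomial of degree at most $j-1$ vanishes at $\binom{j+d-1}{d}\le L_j$ generic points. Thus $\mathrm{rk}_j(l)=N_j$ for $l\ge L_j$.

The function $l\mapsto\mathrm{rk}_k(l)$ is concave, since rank is submodular in the landmarks' column blocks and the landmarks are interchangeable. We know that
$$\mathrm{rk}_k(L_{k-1})\ge N_{k-1},\qquad \mathrm{rk}_k(L_k)=N_k=N_{k-1}+\frac{d(L_k-L_{k-1})}{k}.$$
Interpolation gives $\mathrm{rk}_k(L)\ge\gamma$.

Let $S_0$ consist of all indices of degree below $k$. Its rows are generically independent, because $L>L_{k-1}$. Extend it to a row basis $S_1$ among the indices of degree at most $k$. Then $\Omega_{S_0}$ and $\Omega_{S_1}$ are nonzero, and both sets satisfy
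$$|S|+\frac{n-\nu_S}{k}=\gamma . \tag{8}$$
Since $|S_0|\le\gamma\le|S_1|$, we have $\nu_{S_0}\le n\le\nu_{S_1}$.

*Step 4: evaluate.* Let $S$ be $S_0$ or $S_1$. The power sums of degree one are $L$ times the centroid. Centering the landmarks changes any other $p_\alpha$ by a polynomial in power sums of lower degree, all of which are indexed by $S$. So $\Omega_S$ is unchanged if its factors of degree at least two are replaced by their centered versions.

Pullback by $\Sigma^{1/2}$ therefore multiplies $\Omega_S$ by $a^{d/2}b^{(\nu_S-d)/2}$. As $\det\Sigma=a^db^{n-d}$, equation (8) shows that the term of $S$ in $\Phi$ is
$$|\Omega_S|^2\,t^{|S|}b^{\nu_S-n}=|\Omega_S|^2\,t^\gamma\,(bt^{1/k})^{\nu_S-n}.$$
Use $S_0$ if $bt^{1/k}\le1$, and $S_1$ otherwise. This proves (7).

*Step 5: allow small eigenvalues.* Put $\Sigma'=\Sigma+I/t$, and let $D'_t$ denote (3) for the prior $\mathcal N(m,\Sigma')$. The operator norm of $J$ has bounded moments, so (7) gives
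$$D_t(t)^2\le C\det(I+t\Sigma)=Ct^n\det\Sigma'\le Ct^{2\kappa}D'_t(0)^2 .$$
Let $J'=Dp(\theta+t^{-1/2}w)$, with $w$ an independent standard Gaussian. Then
$$tJ'\Sigma'J'^\top\preceq2tJ\Sigma J^\top+2t(J'-J)\Sigma(J'-J)^\top+J'J'^\top\preceq2tJ\Sigma J^\top+WI,$$
where $W=C(1+|u|^2+|w|^2)^L$. Consequently,
$$\det(I+tJ'\Sigma'J'^\top)\le(2+W)^{N_L}\det(I+tJ\Sigma J^\top).$$
By (P2), $D'_t(0)\le CD_t(0)$. Hence $\Lambda_t^{\rm pr}\le Ct^\kappa$. Finally, $\kappa\ge0$ because $\gamma\le\mathrm{rk}_k(L)\le n$, so Theorem 1 gives the bounds on $K_{\rm pr}$. ∎

*Corollary 2.1.* Let the agent be stationary, with zero reward before time $T/2$. At each time $t\in[T/2,T]$, it either takes a safe reward of $1/2$ or searches $K$ balls of radius $\sqrt{20n/t}$. Any belief made of $K$ hypotheses values some search at $19/20$ or more, so the agent always searches.

At these times, $D_t(t)\ge2^{-n/2}D_T(T)$ and $D_t(0)\le D_T(0)$, so $\Lambda_t^{\rm pr}\ge cT^\kappa$. If $K/T^\kappa$ is small enough, Proposition 1(b) with $\eta=1/20$ bounds the true expected reward by $1/10$. The agent loses at least $2/5$ at each of at least $T/2$ steps. ∎

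### E. Proof of Theorem 3

Put $\tau=\sqrt t$, $X=\tau\Sigma$ and $Y_t=I+tAJ^\top JA$. Since $Y_t\succeq Y_\tau$,
$$\frac{\det(X+Y_t)}{\det Y_t}=\det(I+X^{1/2}Y_t^{-1}X^{1/2})\le\frac{\det(X+Y_\tau)}{\det Y_\tau}.$$
Clear the denominators, take expectations and apply (P2). This gives $\Lambda_t^{\rm me}\le C\Lambda_\tau^{\rm pr}\le Ct^{\kappa/2}$.

For the lower bound, take $j\ge2$ and the prior $\mathcal N(0,T^{-1/j}I)$. With $c_S=\mathbb E|\Omega_S(u)|^2$ and $\lambda=1+T^{1/2-1/j}$,
$$D_T(\sqrt T)^2=\sum_Sc_S\,\lambda^{n-|S|}\prod_{\alpha\in S}T^{1-|\alpha|/j}.$$
The same sum with $\lambda=1$ equals $D_T(0)^2$. Removing indices of degree at least $j$ from $S$ preserves $c_S>0$ and does not decrease the product. So $D_T(0)^2$ is at most a constant times a single term with $|S|\le N_{j-1}$. Comparing that term in the two sums gives
$$\Lambda_T^{\rm me}\ge c\,T^{\frac{j-2}{4j}(n-N_{j-1})}.$$
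Theorem 1 now yields both bounds on $K_{\rm me}$.

For fixed $d$, the integer $k$ has order $L^{1/(d+1)}$, and $N_{k-1}\le\gamma\le N_k=O(L^{d/(d+1)})$. This gives the asymptotic formula for $\kappa/2$. Taking $j=k$, and noting that $\kappa'\le n/4$, gives the one for $\kappa'$. ∎
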